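# Multitask Marginal Regression from One Gaussian Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal regression ranks variables by their correlations with the response, and it remains practical when there are too many variables for penalized methods. With several related responses, the correlations of each variable are combined through a norm. The main theorem of Kolar and Liu (2012) gives finite sample conditions under which the $\ell_2$, $\ell_1$ and $\ell_\infty$ rankings select exactly the relevant variables. We prove it by averaging over the event that the ranking fails. The only probabilistic tools are Jensen's inequality and the normalization of the Gaussian density. We provide: i) a two-line lemma that covers all three norms and replaces the usual tail inequalities, ii) weaker sufficient conditions for each norm, obtained with no extra work, iii) for completeness, a short proof of the accompanying Hamming lower bound.

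## 1 Introduction

In genetics and brain imaging, many responses are often measured against one large collection of predictors, of which only a few matter. A cheap way to find these is to regress each response on each predictor separately and keep the predictors with the largest coefficients. For one response, this procedure has been analyzed by Fan and Lv (2008), Wasserman and Roeder (2009) and Genovese et al. (2009), among others.

Consider $T$ regression tasks with a common fixed design,

$$\mathbf y_t=\mathbf X\boldsymbol\beta_t+\boldsymbol\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$

where $\mathbf X\in\mathbb R^{n\times p}$, the matrix $\boldsymbol\Sigma=n^{-1}\mathbf X'\mathbf X$ has unit diagonal, and the $\boldsymbol\epsilon_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ are independent. Write $S_t$ for the support of $\boldsymbol\beta_t$, and put $S=\cup_tS_t$ and $s=|S|$, with $1\le s<p$. The marginal coefficients are $\widehat\mu_{tj}=n^{-1}\mathbf X_j'\mathbf y_t$. For a norm $\Phi$ on $\mathbb R^T$, the estimator $\widehat S_\Phi(s)$ consists of the $s$ variables with the largest scores $\Phi(\{\widehat\mu_{tj}\}_t)$, with ties broken arbitrarily.

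Theorem 3 of Kolar and Liu (2012) gives conditions under which $\widehat S_\Phi(s)=S$ with probability at least $1-\delta$. The standard route to these conditions treats the three norms separately. It uses the noncentral chi-square bounds of Birgé (2001), the central chi-square bound of Laurent and Massart (2000), and a Gaussian tail bound. See Butucea et al. (2022) for the minimax theory of $\ell_2$ ranking when the scores are independent.

We argue differently. When the ranking fails, the best irrelevant score is at least the worst relevant score. We show that this inequality cannot hold, even on average, over an event of probability greater than $\delta$. All the averages are bounded by comparing the noise density with one other Gaussian density. A shift handles $\ell_1$ and $\ell_\infty$ together, and a shift with a change of variance handles $\ell_2$.

The underlying devices are classical. Bounding the mean of a maximum by Jensen's inequality is an argument attributed to Pisier, and its version conditional on an event is Lemma 2.3 of Massart (2007). Adding conditional means, rather than dividing $\delta$ between events, is the subadditivity of expected shortfall (Acerbi and Tasche, 2002; see also Louart and Tan, 2026). Our contribution is to reduce the whole selection theorem, with its constants, to a single Gaussian instance of these ideas.

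Section 2 states the theorem, a stronger version and the lemma behind both. Section 3 treats the Hamming lower bound. The Appendix contains complete proofs, which use none of the results cited above.

## 2 Exact Selection with Multitask Marginal Regression

We work with the rescaled coefficients $\mathbf W_j=\sigma^{-1}\sqrt n\,\{\widehat\mu_{tj}\}_t$, which give the same ranking. By (1),

$$\mathbf W_j=\mathbf m_j+\mathbf Z_j,\qquad \mathbf m_j=\sigma^{-1}\sqrt n\,\{\boldsymbol\Sigma_{jS_t}\boldsymbol\beta_{tS_t}\}_t,\qquad \mathbf Z_j\sim\mathcal N(\mathbf 0,\mathbf I_T).$$

The dependence among $\mathbf Z_1,\dots,\mathbf Z_p$ will play no role. Define

$$\nu_j=\|\mathbf m_j\|_2^2,\qquad \nu_{\rm in}=\min_{j\in S}\nu_j,\qquad \nu_{\rm out}=\max_{j\in S^C}\nu_j,$$

$$\Delta_\Phi=\min_{j\in S}\Phi(\mathbf m_j)-\max_{j\in S^C}\Phi(\mathbf m_j),$$

and fix $\delta\in(0,1)$. The three conditions below are conditions (12), (13) and (14) of Kolar and Liu, written in this notation.

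**Theorem 1** (Kolar and Liu, 2012, Theorem 3). *Let $A=\log(2s/\delta)$ and $B=\log(2(p-s)/\delta)$. Then $\mathbb P[\widehat S_\Phi(s)=S]\ge1-\delta$ in each of the following cases.*

*i) $\Phi=\|\cdot\|_2$ and*
$$\nu_{\rm in}-\nu_{\rm out}\ge \max_{j\in S}2\sqrt{(T+2\nu_j)A}+2\sqrt{(T+2\nu_{\rm out})B}+2B. \tag{2}$$

*ii) $\Phi=\|\cdot\|_1$ and*
$$T^{-1/2}\Delta_\Phi\ge\sqrt{T+2\sqrt{TA}+2A}+\sqrt{T+2\sqrt{TB}+2B}. \tag{3}$$

*iii) $\Phi=\|\cdot\|_\infty$ and*
$$\Delta_\Phi\ge\sqrt{2(A+\log T)}+\sqrt{2(B+\log T)}. \tag{4}$$

It is easier to prove a stronger statement, in which the last two cases merge.

**Theorem 2.** *Let $a=\log(s/\delta)$ and $b=\log((p-s)/\delta)$. Then $\mathbb P[\widehat S_\Phi(s)=S]\ge1-\delta$ in each of the following cases.*

*i) $\Phi=\|\cdot\|_2$ and*
$$\nu_{\rm in}-\nu_{\rm out}\ge 2\sqrt{(T+2\nu_{\rm in})a}+2\sqrt{(T+2\nu_{\rm out})b}+2b. \tag{5}$$

*ii) $\Phi(\mathbf w)=\max_{\mathbf u\in U}\mathbf u'\mathbf w$ for a finite set $U$ of Euclidean unit vectors, and*
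$$\Delta_\Phi\ge\sqrt{2a}+\sqrt{2(b+\log|U|)}. \tag{6}$$

The $2T$ signed coordinate vectors give $\|\cdot\|_\infty$, and the $2^T$ normalized sign vectors give $T^{-1/2}\|\cdot\|_1$.

Both claims rest on the following lemma. We write $\mathbb E_{\mathcal E}$ for expectation conditional on an event $\mathcal E$.

**Lemma 3.** *Let $\mathbf G_1,\dots,\mathbf G_N$ each have law $\mathcal N(\mathbf 0,\mathbf I_T)$, with arbitrary dependence. Fix $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N\in\mathbb R^T$ and $c>0$, and put*
$$D_i=\|\mathbf G_i\|_2^2-c^{-1}\|\mathbf G_i-\boldsymbol\theta_i\|_2^2 .$$
*If $\mathbb P[\mathcal E]>\delta$, then*
$$\mathbb E_{\mathcal E}\max_{i\le N}D_i<T\log c+2\log(N/\delta).$$

### 2.1 Comparing with the Standard Argument

The proofs of Kolar and Liu are in a supplement that we have not seen. We therefore compare with the derivation that reproduces (2)–(4) term by term, which is the shortest earlier argument we know. Its main input is Birgé's result that, for $x>0$, each of the events

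$$\|\mathbf W_j\|_2^2\ge T+\nu_j+2\sqrt{(T+2\nu_j)x}+2x,\qquad \|\mathbf W_j\|_2^2\le T+\nu_j-2\sqrt{(T+2\nu_j)x}$$

has probability at most $e^{-x}$. The two routes need the following ingredients.

| Score | Standard argument | Present argument |
|---|---|---|
| $\ell_2$ | Noncentral chi-square Laplace transform, a Chernoff bound for each tail, two union bounds | Lemma 3 with $c>1$ and $c<1$ |
| $\ell_1$ | Cauchy–Schwarz, the central chi-square tail, two union bounds | Lemma 3 with $c=1$ |
| $\ell_\infty$ | A Gaussian tail bound sharper than Chernoff's by a factor of two, two union bounds | Covered by the same step as $\ell_1$ |

Lemma 3 is still an exponential moment argument, and the $\ell_2$ case completes the same square that underlies the chi-square Laplace transform. The saving is that one integral serves all the scores and leads directly to the selection statement, with no intermediate tail inequalities. Concentration for Lipschitz functions does not give this shortcut. Applied directly to $\|\mathbf W_j\|_2$, it yields $2T$ in place of $T$ under the square root, and so misses (2).

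The conditions also improve.

- For $\ell_2$, condition (5) involves only the weakest relevant variable, whereas (2) can be broken by increasing the largest $\nu_j$, $j\in S$. Under (2) itself, the failure probability is at most $\delta/2$.
- For $\ell_1$, with $p,s,\delta$ fixed and $T\to\infty$, the required gap falls from $(2+o(1))T$ to $(\sqrt{2\log2}+o(1))T$.
- For $\ell_\infty$, the term $\log T$ is paid only for the irrelevant variables.

## 3 Lower Bound under Hamming Loss

Kolar and Liu complement Theorem 1 with a bound that applies to every selection procedure. We include it so that both sides of their analysis are proved here. Our argument is the usual reduction to a two-point test, and we do not claim the method as new. See Genovese et al. (2009) and Theorem 1.1 of Ji and Jin (2012) for a single task.

In this section $\sigma=1$ and $\mathbf X_j'\mathbf X_j=1$. A random design, independent of the coefficients and the noise, is handled by conditioning. Fix $T$, $v\in(0,1)$ and $r>0$, and set

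$$\eta=p^{-v},\qquad s_p=p\eta,\qquad \tau=\sqrt{2r\log p},\qquad \lambda=\frac1\tau\Big[\log\frac{1-\eta}{\eta}+\frac{T\tau^2}2\Big].$$

In the prior as printed by Kolar and Liu, each entry $\beta_{tj}$ independently equals $\tau$ with probability $\eta$ and is zero otherwise. Their threshold $\lambda$ corresponds to a second prior, in which each vector $\{\beta_{tj}\}_t$ independently equals $(\tau,\dots,\tau)$ with probability $\eta$ and is zero otherwise. We cover both. Let $H_p$ be the expected size of the symmetric difference between $S$ and an estimate $\widehat S$.

**Theorem 4** (Kolar and Liu, 2012, Theorem 5). *Under either prior, if $p^v\ge T+1$, then for every $n$, $\mathbf X$ and $\widehat S$,*
$$\frac{H_p}{s_p}\ge\frac{1-\eta}{\eta}\,\bar F\Big(\frac\lambda{\sqrt T}\Big)+F\Big(\frac{\lambda}{\sqrt T}-\sqrt T\tau\Big), \tag{7}$$
*where $F=1-\bar F$ is the standard Gaussian distribution function. If $v>rT$, the right side is at least $1+o(1)$ as $p\to\infty$. If $v<rT$, then for all large $p$ it is at least*
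$$\frac{\sqrt{rT}}{2(v+rT)\sqrt{\pi\log p}}\;p^{-(v-rT)^2/(4rT)}. \tag{8}$$

## 4 Discussion

The exact selection guarantees for all three scores follow from one comparison of Gaussian densities. Theorem 2 also covers other scores with no further argument. For instance, the sum of the $k$ largest absolute coordinates, divided by $\sqrt k$, corresponds to $|U|=2^k\binom Tk$. We have not revisited the separate results of Kolar and Liu on random designs for a single task or on estimating $s$ from a second sample. Since our proof ignores the dependence between scores, it would be interesting to know how far (5) and (6) can be relaxed when the columns of $\mathbf X$ are strongly correlated.

## References

C. Acerbi and D. Tasche. On the coherence of expected shortfall. *Journal of Banking and Finance*, 26(7):1487–1503, 2002.

L. Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes 36, pages 113–133, 2001.

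C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *arXiv:2112.15042*, 2022.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *JRSS: B*, 70(5):849–911, 2008.

C. Genovese, J. Jin, and L. Wasserman. Revisiting marginal regression. *arXiv:0911.4080*, 2009.

P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics*, 40(1):73–103, 2012.

M. Kolar and H. Liu. Marginal regression for multitask learning. In *AISTATS*, 2012.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

C. Louart and S. Tan. Universal concentration for sums under arbitrary dependence. *arXiv:2601.03518*, 2026.

P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer, 2007.

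L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37(5A):2178–2201, 2009.

## Appendix

### A.1 Proof of Lemma 3

The first term of $D_i$ cancels the exponent of the density of $\mathbf G_i$, so

$$\mathbb E\,e^{D_i/2}=(2\pi)^{-T/2}\int_{\mathbb R^T}e^{-\|\mathbf z-\boldsymbol\theta_i\|_2^2/(2c)}\,d\mathbf z=c^{T/2}.$$

By Jensen's inequality,

$$\exp\Big(\tfrac12\,\mathbb E_{\mathcal E}\max_iD_i\Big)\le\mathbb E_{\mathcal E}\sum_ie^{D_i/2}\le\frac{Nc^{T/2}}{\mathbb P[\mathcal E]}<\frac{Nc^{T/2}}\delta. \qquad\square$$

### A.2 Proof of Theorem 2

The ranking can fail only on the event

$$\mathcal E=\Big\{\min_{j\in S}\Phi(\mathbf W_j)\le\max_{j\in S^C}\Phi(\mathbf W_j)\Big\}.$$

Suppose that $\mathbb P[\mathcal E]>\delta$. We show that the assumed condition is then violated.

**Claim i).** In Lemma 3 take $\mathbf G_j=\mathbf Z_j$ and $\boldsymbol\theta_j=(c-1)\mathbf m_j$. The cross terms cancel:

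$$D_j=\|\mathbf W_j-\mathbf m_j\|_2^2-c^{-1}\|\mathbf W_j-c\,\mathbf m_j\|_2^2=(1-c^{-1})\big(\|\mathbf W_j\|_2^2-c\,\nu_j\big).$$

For $h,k>0$, apply the lemma to $S^C$ with $c=1+h$ and to $S$ with $c=1/(1+k)$. This gives

$$\begin{aligned}
\mathbb E_{\mathcal E}\max_{j\in S^C}\|\mathbf W_j\|_2^2&<(1+h)\Big[\nu_{\rm out}+\frac{T\log(1+h)+2b}h\Big]\le T+\nu_{\rm out}+2b+\frac h2(T+2\nu_{\rm out})+\frac{2b}h,\\
\mathbb E_{\mathcal E}\min_{j\in S}\|\mathbf W_j\|_2^2&>\frac{\nu_{\rm in}}{1+k}+\frac{T\log(1+k)-2a}k\ge T+\nu_{\rm in}-\frac k2(T+2\nu_{\rm in})-\frac{2a}k .
\end{aligned}$$

The first line uses $(1+h)\log(1+h)\le h+h^2/2$, obtained by integrating $\log(1+h)\le h$. The second uses $1/(1+k)\ge1-k$ and its integral $\log(1+k)\ge k-k^2/2$.

By the definition of $\mathcal E$, the second conditional mean is at most the first. Choosing $h=2\sqrt{b/(T+2\nu_{\rm out})}$ and $k=2\sqrt{a/(T+2\nu_{\rm in})}$, we obtain

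$$\nu_{\rm in}-2\sqrt{(T+2\nu_{\rm in})a}<\nu_{\rm out}+2b+2\sqrt{(T+2\nu_{\rm out})b},$$

which contradicts (5).

**Claim ii).** For unit vectors $\mathbf u_1,\dots,\mathbf u_N$, take $c=1$ and $\boldsymbol\theta_i=h\mathbf u_i$ with $h=\sqrt{2\log(N/\delta)}$. Then $D_i=2h\,\mathbf u_i'\mathbf G_i-h^2$, and Lemma 3 reads

$$\mathbb E_{\mathcal E}\max_{i\le N}\mathbf u_i'\mathbf G_i<\sqrt{2\log(N/\delta)}. \tag{9}$$

For each $j$, fix $\mathbf u_j\in U$ with $\mathbf u_j'\mathbf m_j=\Phi(\mathbf m_j)$, so that

$$\Phi(\mathbf m_j)+\mathbf u_j'\mathbf Z_j\le\Phi(\mathbf W_j)\le\Phi(\mathbf m_j)+\max_{\mathbf u\in U}\mathbf u'\mathbf Z_j .$$

On $\mathcal E$ we therefore have

$$\Delta_\Phi\le\max_{j\in S}(-\mathbf u_j)'\mathbf Z_j+\max_{j\in S^C,\ \mathbf u\in U}\mathbf u'\mathbf Z_j .$$

Average over $\mathcal E$ and use (9) with $N=s$ and $N=(p-s)|U|$. The result is $\Delta_\Phi<\sqrt{2a}+\sqrt{2(b+\log|U|)}$, which contradicts (6). $\square$

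### A.3 Proof of Theorem 1

Since $a\le A$ and $b\le B$, condition (2) implies (5).

For $\ell_1$, take $U=\{\pm T^{-1/2}\}^T$. This gives the score $T^{-1/2}\|\cdot\|_1$, which ranks variables as $\|\cdot\|_1$ does. As $\log|U|\le T$, the right side of (6) is at most $(\sqrt{2A}+\sqrt{T/2})+(\sqrt{2B}+\sqrt{T/2})$. Since $(\sqrt{2x}+\sqrt{T/2})^2\le T+2\sqrt{Tx}+2x$, condition (3) implies (6).

For $\ell_\infty$, take $U=\{\pm\mathbf e_1,\dots,\pm\mathbf e_T\}$. Then $b+\log|U|=B+\log T$, so (4) implies (6). $\square$

**Remark.** Kolar and Liu leave the independence of the noise across tasks implicit. Claim iii) of Theorem 1 holds without it, because each $\mathbf u'\mathbf Z_j$ is then still a standard Gaussian scalar and (9) can be applied in dimension one. The other two claims fail without it. Take $p=2$, $S=\{1\}$, $\boldsymbol\Sigma=\mathbf I$ and identical noise in all tasks. For any fixed $\delta$ and large $T$, the choice $\mathbf m_1=(3,\dots,3)$ satisfies (2) and (3). Yet the failure probability is the positive constant $\mathbb P[|3+g_1|<|g_2|]$, where $g_1,g_2$ are independent standard Gaussians.

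### A.4 Proof of Theorem 4

Let $\phi=F'$. For $d>0$, the least error probability in guessing $\omega\sim\text{Bernoulli}(q)$ from $Y\sim\mathcal N(\omega d,1)$ is

$$R(q,d)=\int\min\{(1-q)\phi(y),\,q\,\phi(y-d)\}\,dy=(1-q)\bar F(z)+qF(z-d),$$

where $z=d/2+d^{-1}\log((1-q)/q)$ is the point at which the two weighted densities cross. The integral is concave in $q$ and symmetric about $q=1/2$, so $R(q,d)\ge R(\eta,d)$ whenever $\eta\le q\le1-\eta$. It is also nonincreasing in $d$. Indeed, for $0<\alpha<1$ and an independent standard Gaussian $g$, the variable $\alpha Y+\sqrt{1-\alpha^2}\,g$ is an observation with separation $\alpha d$.

Under either prior we may write $\{\beta_{tj}\}_t=\tau\omega_j\boldsymbol\xi_j$, where $\omega_j\sim\text{Bernoulli}(q)$ indicates that $j\in S$, $\boldsymbol\xi_j\in\{0,1\}^T\setminus\{\mathbf 0\}$, and all these variables are independent. Here $q=1-(1-\eta)^T$ for the first prior and $q=\eta$ for the second. In both cases $\eta\le q\le T\eta\le1-\eta$.

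Fix $j$, and reveal $\boldsymbol\xi_j$ and the coefficients of all other variables. This cannot increase the least error in guessing $\omega_j$. After the known terms are subtracted, the data are the matrix $\omega_j\tau\mathbf X_j\boldsymbol\xi_j'$ plus standard Gaussian noise. The coordinate along $\mathbf X_j\boldsymbol\xi_j'$ is sufficient and has law $\mathcal N(\omega_jd,1)$, with $d=\tau\|\boldsymbol\xi_j\|_2\le\sqrt T\tau$. Hence every procedure misclassifies $j$ with probability at least $R(\eta,\sqrt T\tau)$. For these parameters $z=\lambda/\sqrt T$. Summing over $j$ and dividing by $p\eta$ gives (7).

For the asymptotic claims, put $z_*=(v+rT)\sqrt{\log p/(2rT)}$. Then $z=z_*+\log(1-\eta)/(\sqrt T\tau)$, so $z\le z_*$ and $z=z_*+o(1)$. If $v>rT$, then

$$z-\sqrt T\tau=(v-rT)\sqrt{\log p/(2rT)}+o(1)\to\infty,$$

and the second term of (7) tends to one. If $v<rT$, we use $\bar F(x)\sim\phi(x)/x$ as $x\to\infty$. The first term of (7) is at least

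$$(p^v-1)\bar F(z_*)=(1+o(1))\,\frac{\sqrt{rT}}{(v+rT)\sqrt{\pi\log p}}\;p^{-(v-rT)^2/(4rT)},$$

which exceeds (8) for all large $p$. $\square$
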